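# The Value of a Larger Team: Nearly Tight Bounds for $k$ Robots Learning Unlabeled Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bender and Slonim showed that two robots can learn a strongly-connected directed graph with $n$ indistinguishable nodes and outdegree $d$ in $O(d^2n^5)$ steps. We ask what further robots are worth. We prove that $k$ robots need $\Omega(dn^3/k)$ steps in total, and $\Omega(d^2n^3/(k\log n))$ steps when $d\sqrt n\le k\le n/128$. Both bounds hold for randomized teams that know $n$ and have a reset. For $\mathrm{polylog}(dn)\le k\le n$, we give a randomized algorithm that needs neither $n$ nor a reset and takes $\tilde O(d^2n^3/k)$ steps with high probability. For bounded outdegree, the optimal number of steps is therefore $\tilde\Theta(n^3/k)$ throughout this range. For teams in this range with $dk^3\le n^{1-\varepsilon}$, the optimal parallel time is $\tilde\Theta(dn^3/k^2)$, so it falls with the square of the team size.

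## 1 Introduction

Imagine a crew surveying a network of one-way tunnels in which all junctions look alike. The only landmarks are the surveyors themselves. A new member of the crew is useful twice over, as someone who can walk and as something the others can recognize. On the other hand, two members who take different tunnels may never find each other again. It is not clear whether a large crew does less walking than a small one, or more.

In this paper we study this question in the model of Bender and Slonim [BS95]. A team of $k$ robots must learn a strongly-connected directed graph with $n$ unlabeled nodes and outdegree $d$. The robots observe only which of them are together. We count *steps*, the total number of edge crossings, and *rounds*, the time taken when robots move simultaneously.

Fix $\varepsilon>0$, and let $\log^c(dn)\le k\le n$ for a suitable constant $c=c(\varepsilon)$. We determine the following worst-case costs up to factors polylogarithmic in $dn$.

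| Condition | Optimal cost |
|---|---|
| $d$ bounded | $n^3/k$ steps |
| $dk^3\le n^{1-\varepsilon}$ | $dn^3/k$ steps and $dn^3/k^2$ rounds |
| $d\sqrt n\le k\le n/128$ | $d^2n^3/k$ steps |

The first line says that a larger team reduces the total work, in addition to sharing it. This is the source of the quadratic speedup in the second line. The third line shows that the dependence on $d$ changes as the team grows. It also reveals a sharp drop near $k=n$. For $d=\lfloor\sqrt n/128\rfloor$, a team of about $n/128$ robots needs $\Omega(n^3/\log n)$ steps, while $n+1$ robots need only $O(n^{5/2})$.

A single algorithm gives all the upper bounds. It does not know $n$, has no reset, performs polynomial computation, and never outputs a wrong map.

### 1.1 Related Work

The closest work is [BS95]. It gives a two-robot algorithm with $O(d^2n^5)$ steps for all graphs, and one with $O(dn^3\phi^{-2}\log n)$ steps for graphs of conductance $\phi$. Bender, Fernández, Ron, Sahai and Vadhan [BFR+02] show that one robot with one pebble learns in polynomial time given a bound on $n$, and that $\Theta(\log\log n)$ pebbles are necessary and sufficient without one. At the other extreme, $n+1$ robots can mark every node, which gives the labeled problem of Deng and Papadimitriou [DP90]. We know of no published trade-off between these extremes.

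Teams are better understood on undirected graphs. Disser, Hackfeld and Klimm [DHK19] determine how many constant-memory agents are needed for exploration. In collective tree exploration [FGKP06] the speedup is at most linear in $k$, since one robot already takes only $O(n)$ steps.

We borrow several ideas. Dudek, Jenkin, Milios and Wilkes [DJMW91] map undirected graphs by placing markers beyond unexplored edges and then searching the known region for them. Our candidate sets shrink as in the halving algorithm [Lit88], and we use random hitting sets as in [UY91]. We keep several suspended copies of a learner, as do Rivest and Schapire [RS93] and [BS95]. We find cycles by leaving markers behind, in the spirit of [Bre80], and we close a walk before experimenting on it, as in [BFR+02]. Our way of sampling the nodes of a walk is a fixed-rate version of the distinct-elements sampler of Chakraborty, Vinodchandran and Meel [CVM22]. The lower bounds use a standard counting argument for equality queries and a variant of the combination locks in [BS95].

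### 1.2 Strategy of the Learning Algorithm

Visiting every known node can take about $n^2$ steps. If $k$ robots stand beyond $k$ unexplored edges, one such census identifies them all, at $n^2/k$ steps per edge. Two difficulties remain.

First, there may be only a few unexplored edges at any time. The team must then guess which of them lead to new nodes and explore ahead. To test a node $v$, we mark many nodes reachable from it. If $v$ is known, a small random sample of known nodes meets a marker. We place the markers so that any such meeting halves the set of candidates for $v$. If there is no room to place many markers, then little can be hidden behind $v$, and we can postpone it.

Second, a robot in unknown territory has no way home. We find one by running the whole algorithm recursively at increasing scales, until the team reaches a node from which a way home is known. Each failure at scale $m$ leaves a few such nodes for later use, and this limits the number of failures to $O(n/m)$.

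## 2 Preliminaries

The graph $G$ is strongly connected and has $n$ nodes. Each node has $d\ge2$ outgoing edges, labeled $0,\dots,d-1$. Loops and parallel edges are allowed. A *word* is a sequence of labels, and $v\cdot u$ is the node reached from $v$ by the word $u$.

The $k\ge 2$ robots have distinct names, start together and communicate by radio. In each round every robot rests or crosses one edge, and the team then observes which robots share a node. The team *learns* $G$ if it outputs a graph isomorphic to $G$, with labels preserved. Logarithms are to base 2.

A *$p$-sample* of a set contains each element independently with probability $\min(1,p)$. We use the following Chernoff bounds for a sum $X$ of independent 0/1 variables. If $E[X]\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $E[X]\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$. The second bound also holds for dependent variables if $\mu$ is a sum of lower bounds on their successive conditional means [BS95, Corollary 11].

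**Definitions:** One robot is the *leader*. The *log* of a procedure is the graph formed from the leader's walk during that procedure by identifying positions that the procedure has established to be the same node. Every path in the log can be followed in $G$. A stretch of the leader's walk has *span* at most $h$ if, at each moment in it, the log contains a path of length at most $h$ from every earlier position in the stretch to the current one.

In our algorithms the other robots move only along paths of the log. So if a procedure has span $h$, then at any moment all its robots can gather at the leader in at most $h$ steps each. A procedure ignores all meetings except those it explicitly tests for.

The following greedy procedure uses the leader and $m$ robots called *markers*.

```
Explore(m):
  put a marker on the start node
  while fewer than m nodes are marked
    if every edge out of a marked node has been crossed
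      then output the map and halt
    the leader walks along crossed edges to an uncrossed edge, and crosses it
    if there is no marker here then call one from the start node
```

**Lemma 1** *Procedure* **Explore**$(m)$ *outputs $G$ or visits exactly $m$ nodes. It has span at most $m$ and takes $O(dm^2)$ steps, including gathering.*

**Proof:** Suppose that the leader cannot reach an uncrossed edge. Then the nodes it can reach are closed under outgoing edges, so they are all of $G$, and no uncrossed edge exists. The procedure crosses at most $dm$ new edges, and all other movement is along shortest known paths, of length at most $m$. □

In particular, $n+1$ robots learn $G$ in $O(dn^2)$ steps, by exploring until no uncrossed edge remains.

**Parameters.** Fix $\varepsilon\in(0,1)$. Choose a large power of two $q=q(\varepsilon)$, and then a large constant $\gamma$ depending on $q$. For a size guess $N$, let $\lambda=\lceil\gamma\log^2(dN)\rceil$. In Sections 3 and 4, $K$, $M$ and $N$ are powers of two with
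$$\lambda^{2/\varepsilon}\le K<M\le N,$$
and we put
$$s=\min(K,M/K),\qquad R=20\lambda M.$$
Here $K$ is roughly the team size and $M$ is the number of nodes sought. Constants may depend on $\varepsilon$, and $\tilde O$ hides a fixed power of $\lambda$.

## 3 Using Return Words to Learn

A *learner* works from a node $r$, its *home*. A *return word* for $v$ is a word leading from $v$ to $r$. In this section we assume a procedure **Recover** that takes the place of a reset. When the leader is at $r\cdot u$ for a known word $u$ with $|u|\le3M$, it brings the leader home and supplies a return word for $r\cdot u$ of length at most $R$.

The learner maintains an exact map $H$ of a subgraph of $G$, initially just $r$. Every node of $H$ is reachable from $r$ within $H$ and has a stored return word. A node of $H$ is *unfinished* if one of its outgoing edges is missing from $H$. The learner repeats **Epoch** until $H$ has at least $M$ nodes or has no unfinished node. In the second case $H=G$, and the learner outputs it.

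```
Epoch():
  Q := the missing edges out of nodes of H
  narrow := (|Q| < K)
  if narrow then for j := 1 to log M
      B_j := the unfinished nodes, plus a fresh (λ/s)-sample of the nodes of H
  repeat K times, or until Q is empty
    remove an edge from Q; the leader walks from r to its head v
    if v holds a tag                        { a tag is a robot parked on v }
      then the leader goes home by the tag's return word
      else Recover; send a tag to v
           if narrow and Screen(v) = NEW
             then append the d edges out of v to Q
  visit all nodes of H, K at a time, noting the tags met        { the census }
  add to H the tagged nodes not met, and all edges removed from Q
  bring all robots home
```

The census identifies every tag exactly, so $H$ remains correct whatever **Screen** answers. The map does not change until the census.

**Definitions:** For $x\in H$, let $x\circ u$ be the end of the path labeled $u$ from $x$ in $H$. If this path uses a missing edge, $x\circ u$ is undefined and equals no node. Given a set $C$ of nodes of $H$, the word $u$ *predicts* $y$ if $x\circ u=y$ for more than half of the nodes $x\in C$.

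Procedure **Probe** explores from $v$ as **Explore** does, but it does not continue past a predicted node.

```
Probe(v, C):
  u := the empty word; the leader goes to v
  loop                                           { the leader is at v·u }
    if there is no marker here then
      if u predicts some y
        then send a robot to y and back
             if it did not meet the leader then return REFUTED(u, y)
        else call a marker from r, and name it u
             if s markers are placed then return FULL
    if every edge out of a marked node has been examined then return CLOSED
    z := the earliest reachable marked node with an unexamined edge
    a := the least label of such an edge
    the leader goes to z and crosses edge a;  u := (name of z) a
```

Here a marked node is reachable if the leader can get to it along examined edges, possibly by first entering $H$ at a confirmed prediction and going through $r$ to $v$. If the leader can enter $H$ in this way, every marked node is reachable. Otherwise the argument of Lemma 1 applies. So $z$ exists.

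```
Screen(v):
  C := all nodes of H                            { candidates for v }
  for j := 1 to log M
    case Probe(v, C) of
      CLOSED:        return QUIET
      REFUTED(u,y):  C := { x in C : x∘u ≠ y }
      FULL:          if no marker is on a node of B_j then return NEW
                     let the earliest marker on B_j have name u and stand on y
                     C := { x in C : x∘u = y }
  return NEW
```

Every iteration, including one that returns, ends with a call of **Recover**, after which the markers go home. They can do so because the leader's later movements join each marked node, by examined edges, to a confirmed node of $H$ or to the leader's final position.

There are two ways of comparing the markers with $B_j$. If $s=K$, robots visit the nodes of $B_j$, $K$ at a time. If $s<K$, robots occupy all the sets $B_j$ for the whole epoch.

**Lemma 2** *In a narrow epoch, with probability at least $1-e^{-\lambda}M\log M$, there is no node of $H$ on which* **Screen** *would return* NEW.

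**Proof:** Let $v\in H$. We first show that $v$ stays in $C$. After REFUTED$(u,y)$ we have $v\cdot u\ne y$, and hence $v\circ u\neq y$. After FULL, the markers earlier than the chosen one are outside $B_j$, which contains every unfinished node. By induction on the order of marking, they stand on finished nodes of $H$. So the path labeled $u$ from $v$ lies in $H$, and $v\circ u=y$.

Each update leaves at most half of $C$. In the first case this is because $u$ predicts $y$, and in the second because the name of a marker predicts nothing. Since $|C|<M$ initially, the last line of **Screen** is not reached.

It remains to consider a FULL probe with no marker on $B_j$. By the same induction, its $s$ markers stand on distinct nodes of $H$. These nodes are determined by $G$, $H$, $v$ and $B_1,\dots,B_{j-1}$. The fresh sample in $B_j$ misses them all with probability at most $e^{-\lambda}$. Now sum over $v$ and $j$. □

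**Lemma 3** *If* **Screen** *never returns* NEW *on a node of $H$, the learner runs at most $2dM/K$ epochs.*

**Proof:** An epoch that removes $K$ edges from $Q$ adds $K$ distinct new edges to $H$. There are at most $dM/K+1$ such epochs.

Call the other epochs *short*. A short epoch is narrow and empties $Q$. Consider the nodes of $H$, the tagged nodes, and the nodes marked by the CLOSED probes of this epoch. We claim that this set is closed under outgoing edges. Edges out of $H$, and out of NEW nodes, end in $H$ or at tags. Every QUIET node is in $H$ or was marked by a CLOSED probe. Edges out of the nodes marked by such a probe end in $H$ or at nodes marked by the same probe.

The set is therefore all of $G$. So after the first short epoch, every node is at distance less than $s$ from $H$. Each later short epoch adds all edges out of $H$, and so either lowers the maximum distance or completes the map. Hence there are at most $s+1$ short epochs. The bound follows from $s\le M/K$, $M/K\ge2$ and $d\ge2$. □

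The learner *aborts* if it is about to exceed $2dM/K$ epochs, or if one of its samples has more than $2\lambda M/s$ nodes.

**Theorem 4** *The learner aborts with probability at most $(dM)^{O(1)}e^{-\lambda/3}$. It uses $O(\lambda K\log M)$ robots and calls* **Recover** *$\tilde O(dM)$ times. Apart from those calls, it takes $\tilde O(d^2M^3/K)$ steps and $\tilde O(dM^3/K^2+d^2KM^2)$ rounds.*

**Proof:** The probability bound follows from Lemmas 2 and 3 and the Chernoff bound. An epoch has at most $K\log M$ probes. Each probe examines at most $ds+1$ words, at $O(R)$ steps apiece.

If $s=K$, then $|B_j|=O(\lambda M/K)$ and $M/K\ge K$. One comparison with $B_j$ then takes $\tilde O(M^2/K)$ steps and $\tilde O(M^2/K^2)$ rounds. If $s<K$, then $|B_j|=O(\lambda K)$. Occupying all these sets takes $\tilde O(KM)$ steps and $\tilde O(M)$ rounds per epoch.

The census takes $\tilde O(M^2)$ steps and $\tilde O(M^2/K)$ rounds. So an epoch takes $\tilde O(dKsM+M^2)$ steps and $\tilde O(dKsM+M^2/K)$ rounds. Multiply by $2dM/K$, using $Ks\le M$ for steps and $s\le K$ for rounds. □

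## 4 Finding Return Words

We now implement **Recover** inside a recursive procedure **Roam**$(M)$. Its task is to output $G$ or to lead the leader through between $M$ and $4M$ distinct nodes. Its robots start together, and they gather at the leader when the call stops or is cut short by a caller. For $m\le K$ we define **Roam**$(m)$ to be **Explore**$(m)$. If any call outputs a map, the whole algorithm halts.

### 4.1 Sampling, Closing and Shortening a Walk

A *sampler of rate $p$* is a group of robots that escorts the leader. Whenever the leader arrives at a node, including its first, a robot of this sampler standing there rejoins the escort. Then, with probability $\min(1,p)$, one robot is left at the node. Only the last visit to a node matters. So, for a fixed walk, the occupied nodes at each moment form a $p$-sample of the nodes visited so far.

A *run at scale $m$* is a call of **Roam**$(m)$ with fresh coins and its own log, escorted by a sampler of rate $\lambda/m$. The nodes that this sampler occupies at the end are the run's *flags*. The sampler has $8\lambda$ robots and leaves none if its escort is empty. It does not influence the run. Flag robots rejoin the leader unless we say that they stay.

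Finding a familiar node on a walk is not enough to get home, because the leader may already have passed it. The next procedure deals with this by putting an entire run on a closed walk through the leader.

```
Close-Loop(m):
  t := 8M/m
  repeat λ times
    choose i uniformly from 1, ..., t
    execute runs 1, ..., t+1 at scale m, each starting where the last ended
      the flag robots of run i stay in place during this attempt
      from run i+2 on, if the leader meets one of them
        then cut the current run short and return run i+1
  fail
```

The returned run is the *witness*. On success the team knows a closed walk $Z$ from the leader's position. It follows a shortest log path to the end of run $i$, then the leader's entire walk in the witness, and then a shortest log path across each later run.

Procedure **Survey** maps a given closed walk of length $\ell$ from a home. A convoy with $K$ markers goes around the walk. While its supply lasts, it leaves a marker at each position that is unclassified and unmarked. It records all later meetings with these markers, and the markers then finish the lap.

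Each marker is left at the first occurrence of its node. So a lap classifies all occurrences of $K$ more nodes, or of all remaining nodes. Within $M/K$ laps, **Survey** either finds $M$ distinct nodes or has an exact map of the walk. In the second case it obtains words of length less than $M$ from the home to every position and back. It takes $O(\ell M)$ steps and $O(\ell M/K)$ rounds.

### 4.2 The Algorithm

A call of **Roam**$(M)$ uses the scales $s,2s,4s,\dots,M/q$. The last of these is the *top* scale. The call creates several learners, of which one is active at a time. Each learner keeps a list of nodes, called *posts*, for every scale below the top, with a return word for each post. There is also one list for the top scale, shared by all the learners. All lists start empty.

Procedure **Stage**$(m)$ looks for a post on the appropriate list for scale $m$. It has two forms.

* **Guarded scales, $m\ge M/K$.** A robot stands on every post. The team executes one run at scale $m$. If the leader meets one of these robots, the run is cut short and the stage is a *hit*. Otherwise it is a *miss*, and the run is its *witness*.
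* **Unguarded scales, $m<M/K$.** These exist only if $s=K$. The team executes **Close-Loop**$(m)$. Robots from home then occupy the posts, $K$ at a time, and for each batch a robot other than the leader goes once around $Z$. The stage is a *hit* if some post lies on $Z$, and a *miss* otherwise.

After a miss, the flags of the witness are added to the list. At a guarded scale their robots stay on them.

```
Roam(M):
  start a sampler of rate λ/M, called the counter
  Stage(M/q)                              { a miss, as the list is empty }
  create a learner whose home is the leader's node, and run it

Recover():
  for m := s, 2s, 4s, ..., M/(2q)
    if Stage(m) is a hit
      then the leader follows the log to the post, then the post's return word
           complete this call and return
  suspend the active learner
  if Stage(M/q) is a hit
    then the leader follows the log to the end of the run that made the post
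         complete the pending call of the learner whose home is there
         resume that learner
    else create a learner whose home is the leader's node, and run it
```

When a call of **Recover** is completed, the leader is back at the caller's home. The log then contains a closed walk from that home through the node where the call began. It also contains one through each post that the call added to the caller's own lists.

To *complete* the call, we compute return words for these nodes. If the call reached the top scale or a scale above $K$, we apply **Survey** to a shortest such closed walk for each of them. Otherwise we use shortest paths in the log.

The call **Roam**$(M)$ *stops* as soon as one of the following happens.

1. A learner's map reaches $M$ nodes, or **Survey** finds $M$ nodes.
2. The counter occupies $2\lambda$ nodes.
3. A learner aborts.
4. **Close-Loop** fails.
5. A list for scale $m$ has had $2M/m$ misses.

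By rule 5 there are at most $2q$ learners, and a list for scale $m$ has $O(\lambda M/m)$ posts. Apart from the opening stage, a stage at scale $m>s$ follows a miss at scale $m/2$. Hence
$$\text{there are at most } 9qM/m \text{ stages at each scale } m>s. \tag{1}$$

Each learner has $O(\lambda K\log M)$ robots of its own, including those for its posts. The robots needed inside runs are shared, and they wait at the active home until required. Each level of the recursion thus adds $O(q\lambda K\log M)$ robots. So $\lambda^3K$ robots suffice in all.

### 4.3 Correctness and Running Time

**Lemma 5** *Every return word has length at most $R$. Every post at an unguarded scale has words of length less than $M$ from and to its home.*

**Proof:** Words obtained from **Survey** have length less than $M$. So consider a call that ends with a hit at a scale $m\le K$ below the top.

Suppose $s=K$. Then the call has a single stage and creates no posts. Thus all the learner's posts are surveyed, which proves the second claim. The stage has at most $\lambda(8M/K+1)$ runs, each of span at most $K$. Crossing them takes at most $9\lambda M$ edges, reaching the post at most $9M$, and going home less than $M$.

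Suppose $s<K$. Then all scales are guarded, and the runs of the call have total span at most $2m$. So the call raises the maximum length of a post's return word by at most $2m$, and only if $m>s$. One learner makes at most $4M/m$ calls that reach such a scale $m$. The maximum therefore stays below $M+8M\log M$. The word supplied to the learner is at most $2K$ longer. □

**Lemma 6** *For $M>K$,* **Roam**$(M)$ *has span at most $h(M)=\Lambda M^2/K$, where $\Lambda=O(q\lambda)$. The stages of a call of* **Recover** *up to scale $m$ have total span $\tilde O(M+Mm/K)$.*

**Proof:** Use induction on $M$, with $h(m)=m$ for $m\le K$. The constants in this proof do not depend on $q$. A guarded stage has span at most $h(m)$. An unguarded stage, including the walk to the post, has span $O(\lambda M/m)\,h(m)=O(\lambda\Lambda Mm/K)$. Summing over scales proves the second claim.

Cut the leader's walk into *excursions* at the moments when the algorithm brings it to a home. Apart from the opening stage, an excursion consists of at most three parts: a path of length at most $2M$, movement among the markers of one probe, and a return word or a call of **Recover**. Unguarded scales are below $M/K$, and all scales are at most $M/q$. So every excursion has span
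$$X=O\!\left(\lambda M+\frac{\lambda\Lambda M^2}{K^2}+\frac{\Lambda M^2}{q^2K}\right).$$

To get from an earlier position to a later one, list the homes visited in between and erase the loops from this list. There are at most $2q$ homes, so at most $2q+2$ whole or partial excursions remain. Let $\Lambda$ be a large multiple of $q\lambda$. Since $q$ is large and $K$ is much larger than $q\lambda$, we have $(2q+2)X\le\Lambda M^2/K$. □

**Lemma 7** **Roam**$(M)$ *always takes $\tilde O(d^2M^3/K)$ steps and $\tilde O(dM^3/K^2+d^2KM^{2+\varepsilon})$ rounds.*

**Proof:** We leave out the steps of sampler robots walking beside the leader. Over all levels of the recursion there are $O(\lambda\log N)$ of them at a time. They multiply the final number of steps by at most this factor, and they add no rounds.

Let $g(M)$ be $d^2M^3/K$ when counting steps, and $dM^3/K^2+d^2KM^{2+\varepsilon}$ when counting rounds. We first bound everything except the runs and the retracing of witnesses along $Z$.

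Theorem 4 bounds the learners' own work. Equipping new homes and gathering at the end move $\tilde O(K)$ robots a distance $O(h(M))$, which takes $\tilde O(M^2)$ steps. A call of **Recover** whose last scale is $m$ has three other costs.

* *Transport.* It moves $\tilde O(\min(m,K))$ robots to, between and from its runs. By Lemmas 5 and 6, each walks $\tilde O(M+Mm/K)$ edges, and they walk in parallel.
* *Comparing posts with $Z$.* An unguarded scale $m'\ge K$ needs $O(\lambda M/(m'K))$ batches. In each batch, $K$ robots walk at most $2M$ edges, and one robot walks $\tilde O(Mm'/K)$ edges outside the witness. This takes $\tilde O(M^2/K)$ steps and $\tilde O(M^2/K^2)$ rounds.
* *Surveys.* These occur only if $m>K$ or $m=M/q$. There are $O(\lambda\log M)$ closed walks, each of length $\tilde O(Mm/K)$ by Lemmas 5 and 6. They take $\tilde O(mM^2/K)$ steps and $\tilde O(mM^2/K^2)$ rounds.

A call with $m=s$ thus costs $\tilde O(M^2/K)$ steps and $\tilde O(M+M^2/K^2)$ rounds, and there are $\tilde O(dM)$ such calls. A call with $m>s$ costs at most $m$ times these bounds, and by (1) there are $O(qM/m)$ of them. The total is $\tilde O(g(M))$.

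We now count the runs. Retracing a witness costs no more than the run itself. So a guarded stage costs at most one run, and an unguarded stage at most $O(\lambda M/m)$ runs. By Lemma 1, scale $s$ contributes $\tilde O(dsM)$ per call and $\tilde O(d^2sM^2)$ in all. The scales with $s<m\le K$ contribute $O(qdMK)$. Both amounts are $\tilde O(g(M))$.

Thus everything except the runs at scales above $K$ costs at most $A\,g(M)$, where $A=\lambda^{O(1)}$ does not depend on $M$. Assume inductively that a run at scale $m>K$ costs at most $2A\,g(m)$. This is at most $2A\,(m/M)^{2+\varepsilon}g(M)$. By (1), these runs together cost at most $2A\,g(M)$ times
$$\sum_{m\le M/q}9q\left(\frac mM\right)^{1+\varepsilon}+\sum_{m<M/K}O(q\lambda)\left(\frac mM\right)^{\varepsilon}\;\le\;18q^{-\varepsilon}+O(q\lambda K^{-\varepsilon}),$$
where the sums are over powers of two. Since $K^\varepsilon\ge\lambda^2$, our choice of $q$ and $\gamma$ makes this at most $1/2$. The total is at most $2A\,g(M)$, which completes the induction. □

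**Lemma 8** *Let $n\le N$. From any start node, with probability at least $1-1/N$, a call of* **Roam**$(M)$ *that is not cut short outputs $G$ or visits between $M$ and $4M$ nodes.*

**Proof:** Let $\delta(M)$ be the largest failure probability over all start nodes and all scales up to $M$. By Lemma 1, $\delta(K)=0$. By Lemma 7, each union bound below is over $(dN\lambda)^{O(1)}$ events.

Draw in advance the internal coins of the $j$th run at scale $m$, but not the coins for its flags. Let $A(m,j,z)$ be the set of nodes that this run would visit if started at $z$ and not cut short. Except with probability $(dN\lambda)^{O(1)}\delta(M/q)$, each of these potential runs outputs $G$ or has $m\le|A(m,j,z)|\le4m$. Fix coins for which this holds.

At any moment, a flag sampler with unlimited robots would occupy $8\lambda$ nodes with probability at most $e^{-4\lambda/3}$. So, at a further cost of $(dN\lambda)^{O(1)}e^{-\lambda}$ in probability, we may treat the flags as true $(\lambda/m)$-samples.

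We now consider the five stopping rules.

*Rule 1.* The leader has visited all $M$ nodes in question.

*Rule 2.* Until it stops the call, the counter does not affect the walk. At a moment when fewer than $M$ nodes have been visited, it occupies $2\lambda$ nodes with probability at most $e^{-\lambda/3}$. When $4M$ nodes have been visited, it occupies fewer than $2\lambda$ with probability at most $e^{-\lambda/2}$. This also gives the upper bound of $4M$.

*Rule 3.* Theorem 4 bounds its probability.

*Rule 4.* Consider one attempt of **Close-Loop**. Let $A_1,\dots,A_{t+1}$ be the node sets of its runs if none is cut short. They do not depend on $i$ or on the flags. A failed attempt visits all of them, so we may suppose that their union has fewer than $M$ nodes.

Call $i$ *bad* if fewer than $m/2$ nodes of $A_i$ lie in $A_{i+2}\cup\dots\cup A_{t+1}$. For a bad $i$, more than $m/2$ nodes occur for the last time in $A_i$ or $A_{i+1}$. Each node is counted for at most two values of $i$, so fewer than $4M/m=t/2$ values are bad. For any other $i$, the flags miss all recurring nodes with probability at most $e^{-\lambda/2}$. Hence **Close-Loop** fails without visiting $M$ nodes with probability at most $(2/3)^\lambda$.

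*Rule 5.* Fix a list for scale $m$ and one of the sets $A=A(m,j,z)$. The flags of a witness affect nothing before its miss is declared, so we may reveal them only then. Take the nodes of $A$ in the order in which they first appear in witnesses of misses for this list. Each is flagged at that time by a fresh coin. The probability that $m/2$ of them appear and none becomes a post is at most $e^{-\lambda/2}$.

Suppose that this happens for no list and no set $A$. The witness of a miss is one of these sets, and it contains no earlier post of its list. So it shares fewer than $m/2$ nodes with the witnesses of earlier misses for that list, and it contributes more than $m/2$ others. After $2M/m$ misses the leader has visited $M$ nodes.

Altogether,
$$\delta(M)\le(dN\lambda)^{O(1)}\left(e^{-\Omega(\lambda)}+\delta(M/q)\right).$$
So $\delta(N)\le(dN\lambda)^{O(\log N)}e^{-\Omega(\lambda)}$, which is at most $1/N$ when $\gamma$ is large. □

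**Theorem 9** *For every $\varepsilon\in(0,1)$ there are a constant $c$ and a randomized algorithm with the following properties. It uses no reset and no knowledge of $n$, and any map it outputs is correct. If $\log^c(dn)\le k\le n$, then with probability at least $1-1/n$ it learns $G$ with polynomial computation, within*
$$\tilde O(d^2n^3/k)\ \text{steps}\qquad\text{and}\qquad\tilde O(dn^3/k^2+d^2kn^{2+\varepsilon})\ \text{rounds},$$
*where $\tilde O$ hides factors polylogarithmic in $dn$.*

**Proof:** For $N=2,4,8,\dots$, let $K$ be the largest power of two that is at most $k/\lambda^3$, and call **Roam**$(N)$. After each call, unused robots join the leader by a shortest log path. If ever $K<\lambda^{2/\varepsilon}$, switch to the algorithm **Learn-Graph** of [BS95], whose output is always correct. For large $c$ this does not happen while $N\le2n$.

Both **Explore** and the learners output only exact maps with no missing edge, so their output is $G$. The first $N>n$ is at most $2n$. That call cannot visit $N$ nodes, so by Lemma 1 or Lemma 8 it outputs $G$ with probability at least $1-1/n$. Lemmas 1 and 7 bound the cost of the calls up to that point. By Lemmas 1 and 6, the unused robots add $\tilde O(n^2)$ steps. All computation is on logs and maps of polynomial size. □

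## 5 Limitations of a Team of $k$ Robots

We say that $k$ robots *need* $T$ steps if no algorithm learns every $n$-node graph of outdegree $d$ in fewer than $T$ steps with probability at least $1/2$. We define this for rounds in the same way.

In this section we strengthen the team. It knows $n$, and it may reset any robot to the start node for free. It also moves one robot at a time and observes after every move. Since we choose the graph at random, it suffices to consider deterministic algorithms.

Both constructions begin with a *corridor* $c_0,\dots,c_{L-1}$ of length $L\ge n/2$, and the robots start at $c_0$. All edges out of a corridor node lead to the next node, and those out of $c_{L-1}$ lead to the root of a binary tree, the *hub*. In every binary tree below, an inner node has two children, under labels 0 and 1, and its other edges lead to $c_0$.

In both constructions, the root of the hub is the only node that has several out-neighbors and is entered from a node with just one. So every isomorphism between two of our graphs preserves the root.

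### 5.1 A Bound for Every Team Size

**Theorem 10** *For $n\ge64$, $d\ge2$ and $k\ge2$, a team of $k$ robots needs $dn^3/(1000k)$ steps, and hence $dn^3/(1000k^2)$ rounds.*

**Proof:** Let $w=\lfloor n/8\rfloor$, so that $w\ge n/9$. The hub has $2w$ leaves, of which $w$ are *sources* and $w$ are *targets*. All edges out of targets lead to $c_0$. Each of the $D=dw$ edges $e$ out of sources leads to an independent, uniformly random target $f(e)$. The remaining nodes form the corridor. The $w^D$ resulting graphs are strongly connected and pairwise non-isomorphic.

The position of a robot is determined by its moves, except when it has just crossed an edge out of a source. So the team gains information only when a robot arrives at a target. It then receives at most $k-1$ answers to questions of the form "$f(e)=f(e')$?" or "$f(e)=b$?". Each arrival requires a separate crossing of the corridor. With fewer than $dn^3/(1000k)$ steps, the number of questions is at most $dn^2/500$, and hence at most $Q=\lfloor Dw/6\rfloor$.

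Discard the questions whose answers follow from earlier ones. Group the edges and targets into classes according to the positive answers so far. Each further positive answer reduces the number of classes that contain no target, so there are at most $D$ positive answers. The number of possible outputs is therefore at most
$$\sum_{i\le D}\binom Qi\le\left(\frac{eQ}{D}\right)^D<\left(\frac w2\right)^D.$$
The output is correct with probability less than $2^{-D}$. Finally, a round contains at most $k$ steps. □

High conductance does not remove this obstacle. Add one more label, leading from every node to $c_0$. This merely provides a reset, and it makes the conductance, as defined in [BS95], at least $1/(2d+2)$. So for fixed outdegree at least 3 and conductance above a small constant, the $O(n^3\log n)$ bound of [BS95, Theorem 14] is optimal within a factor $O(\log n)$.

### 5.2 A Stronger Bound for Large Teams

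The factor $d^2$ in Theorem 9 arises because **Screen** may be applied to $d$ children of a new node and may examine $ds$ edges behind each. The next construction shows that large teams cannot avoid such a cost.

**Theorem 11** *For sufficiently large $n$, $d\ge2$ and $2\le k\le n/128$, a team of $k$ robots needs*
$$\Omega\!\left(\frac{n^2}{\log n}\cdot\min\left(k,\frac{d^2n}{k}\right)\right)$$
*steps. For $k\ge d\sqrt n$ this is $\Omega(d^2n^3/(k\log n))$.*

**Proof:** Let $t=2^b$ be the largest power of two that is at most $n/(128k)$, and let $S=\lfloor n/(8\log n)\rfloor$. A *decoy* is a complete binary tree of depth $b$ in which all edges out of the leaves lead to $c_0$. The graph has $8k$ disjoint decoys and has *gates* $g_1,\dots,g_{S+1}$. The leaves of the hub are $g_1$ and the roots of the decoys. All edges out of $g_{S+1}$ lead to $c_0$.

For each $i\le S$ we make the following independent choices. First, each edge $a$ out of $g_i$ is directed to the root of a uniformly random decoy $f_i(a)$. Next, we choose a uniformly random *secret* $\sigma_i$, consisting of a label $a$, then $b$ binary labels, then one more label. There are $d^2t$ possible secrets.

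The secret traces a root-to-leaf path in the decoy $f_i(a)$. We make a private copy of the $b+1$ nodes of this path and redirect edge $a$ of $g_i$ to its first node. Each copied node has the same outgoing edges as its original, except along the secret. There the edges follow the copied path, and the last one leads to $g_{i+1}$.

These parts have at most $n/8+n/16+n/8+1\le n/2$ nodes, and the rest form the corridor. The graph is strongly connected. It determines its secrets, because $\sigma_i$ is the only word of length $b+2$ from $g_i$ that avoids the corridor.

A *return* is a move or reset that takes a robot from outside the corridor to $c_0$. Each return requires a separate crossing of the corridor, and between returns a robot enters at most one decoy. *Phase $i$* lasts from the first arrival at $g_i$ to the first arrival at $g_{i+1}$. Put
$$P=\min\left(k,\lfloor d^2t/4\rfloor\right).$$
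We claim that, given the choices for earlier gates, phase $i$ ends with fewer than $P$ returns with probability at most $1/2$.

Nothing before phase $i$ depends on $f_i$ or $\sigma_i$. Define the *reference execution* by running the phase in the graph without the private copy for gate $i$, until the $P$th return or until the algorithm halts. This execution does not depend on $\sigma_i$. Call a label $a$ *exposed* if, during it, some robot is in the decoy $f_i(a)$ without having entered by edge $a$ of $g_i$.

To bound the probability of exposure, imagine that edge $a$ of $g_i$ leads to an extra decoy of its own. The resulting execution does not depend on $f_i(a)$, and its robots occupy at most $k+P$ of the original decoys. It agrees with the reference execution until $a$ is exposed. So $a$ is exposed with probability at most $(k+P)/(8k)\le1/4$.

In the reference execution, following a whole possible secret from $g_i$ ends in a return. So $\sigma_i$ is followed with probability at most $P/(d^2t)\le1/4$.

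Suppose that $\sigma_i$ is not followed and that its first label $a$ is not exposed. Then every robot in the decoy $f_i(a)$ entered by edge $a$ of $g_i$. Replacing the secret path by its copy therefore changes no observation. The true execution agrees with the reference execution, and no robot reaches $g_{i+1}$ during it. This proves the claim.

By the conditional Chernoff bound, the probability that the team reaches $g_S$ with fewer than $P(S-1)/4$ returns is at most $e^{-(S-1)/16}$. If the team does not reach $g_S$, its output does not depend on $\sigma_S$ and is correct with probability at most $1/4$. So, for large $n$, the team needs $LP(S-1)/4$ steps. Since $t>n/(256k)$, this is the stated bound. □

**Corollary 12** *Fix $\varepsilon\in(0,1)$, let $n$ be sufficiently large, and let $\log^c(dn)\le k\le n$ with $c$ as in Theorem 9.*

1. *If $d$ is bounded, the optimal number of steps is $\tilde\Theta(n^3/k)$.*
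2. *If $dk^3\le n^{1-\varepsilon}$, the optimal numbers of steps and rounds are $\tilde\Theta(dn^3/k)$ and $\tilde\Theta(dn^3/k^2)$.*
3. *If $d\sqrt n\le k\le n/128$, the optimal number of steps is $\tilde\Theta(d^2n^3/k)$.*

**Proof:** Combine Theorems 9, 10 and 11. In part 2, the first term of the bound on rounds dominates, and the number of steps is at most $k$ times the number of rounds. □

## 6 Conclusions and Open Problems

For bounded outdegree, the product of team size and optimal total work is $n^3$, up to polylogarithmic factors, from polylogarithmic teams to teams of size $n$. Our algorithm does not cover smaller teams, although Theorem 10 does.

For bounded outdegree we have established quadratic speedup only for $k\le n^{1/3-\varepsilon}$. The bottleneck is **Probe**, which checks its predictions one at a time so that the team can always regroup. Checking them in parallel could strand robots in different unknown regions. Does the speedup continue to $k=\sqrt n$?

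The dependence on the outdegree is linear in part 2 of Corollary 12 and quadratic in part 3. It remains open how the optimal cost passes from one form to the other.

## References

[BFR+02] M. A. Bender, A. Fernández, D. Ron, A. Sahai, and S. Vadhan. The power of a pebble: Exploring and mapping directed graphs. *Information and Computation*, 176(1):1–21, 2002.

[Bre80] R. P. Brent. An improved Monte Carlo factorization algorithm. *BIT*, 20:176–184, 1980.

[BS95] M. A. Bender and D. K. Slonim. The power of team exploration: Two robots can learn unlabeled directed graphs. Technical Memo MIT-LCS-TM-535, 1995. Preliminary version in *Proceedings of FOCS*, 1994.

[CVM22] S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. Distinct elements in streams: An algorithm for the (text) book. In *Proceedings of ESA*, 2022. Revised version, arXiv:2301.10191.

[DHK19] Y. Disser, J. Hackfeld, and M. Klimm. Tight bounds for undirected graph exploration with pebbles and multiple agents. *Journal of the ACM*, 66(6):40, 2019.

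[DJMW91] G. Dudek, M. Jenkin, E. Milios, and D. Wilkes. Robotic exploration as graph construction. *IEEE Transactions on Robotics and Automation*, 7(6):859–865, 1991.

[DP90] X. Deng and C. H. Papadimitriou. Exploring an unknown graph. In *Proceedings of FOCS*, pages 355–361, 1990.

[FGKP06] P. Fraigniaud, L. Gąsieniec, D. R. Kowalski, and A. Pelc. Collective tree exploration. *Networks*, 48(3):166–177, 2006.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[RS93] R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2):299–347, 1993.

[UY91] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20(1):100–125, 1991.
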